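# A lower bound on the number of multipliers in closed-form reformulations of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The KKT system of a variational inequality with $m$ constraints is a closed-form equation in the primal variables and $m$ multipliers. The exact penalty of de André and Silva removes the multipliers, but its evaluation requires the solution of a linear system. We show that the two advantages cannot be combined in general. By a closed formula we mean one of bounded depth and polynomial size, built from affine maps and piecewise analytic functions of one variable. We give $m$ convex quadratic constraints, with linearly independent gradients everywhere, for which any closed-form equation that is locally exact for all uniquely solvable monotone affine problems needs $m^{1-o(1)}$ auxiliary variables. The exponent is optimal. In particular, a purely primal reformulation of bounded depth has superpolynomial size. The proof combines the rank method of Limaye, Srinivasan and Tavenas with a dimension count in Koszul homology.

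**Keywords** Variational inequality · Exact penalty · Semismooth reformulation · Lagrange multipliers · Lower bounds

## 1 Introduction

Consider the problem of finding $x\in\mathcal F\stackrel{\rm def}{=}\{x\in\mathbb R^n\mid g(x)\le 0\}$ such that

$$\langle F(x),y-x\rangle\ge 0\quad\text{for all }y\in\mathcal F, \tag{VIP}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and $g_1,\dots,g_m$ are smooth and convex.

Under a constraint qualification, (VIP) is equivalent to the system

$$F(x)+Jg(x)'\lambda=0,\qquad \min\{\lambda,-g(x)\}=0, \tag{1}$$

or to its analogue based on the Fischer–Burmeister function [9]. These equations are explicit, but they have $m$ more unknowns than the original problem.

In 1970, Fletcher proposed to replace the multipliers of an equality constrained program by a function of $x$ [10]. In 1979, Glad and Polak gave a least-squares estimate suited to inequalities [11], which Di Pillo and Grippo later used in a differentiable exact penalty [7]. In 2010, de André and Silva carried this approach over to (VIP) [6]. Their map can be written as

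$$
\begin{aligned}
W_c(x)&=F(x)+Jg(x)'\max\{0,\lambda(x)+cg(x)\},\\
\lambda(x)&=-\bigl(Jg(x)Jg(x)'+\zeta^2\operatorname{diag}(g(x))^2\bigr)^{-1}Jg(x)F(x),
\end{aligned} \tag{2}
$$

where $c,\zeta>0$. If the linear independence constraint qualification (LICQ) holds everywhere and $c$ is large, the zeros of $W_c$ in a given bounded set are the solutions of (VIP) in that set. Andreani, Fukuda and Silva then included equality constraints and weakened the regularity assumption [1].

For complementarity problems the inverse in (2) can be written down explicitly. At the end of [6, Sect. 4], the authors assert that no closed formula is available for general constraints. This informal remark concerns only their own penalty. It leaves open whether another multiplier estimate, a few additional variables, or an entirely different equation could avoid the linear system.

We prove that none of these can. For an explicit system of $m$ convex quadratic constraints satisfying LICQ everywhere, consider a reformulation of depth $\Delta$ and size $s$, with piecewise analytic gates and $k$ auxiliary variables. If it is locally exact for a certain family of monotone affine maps, and $m/(k+1)$ exceeds a constant depending on $\Delta$, then

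$$\log s\ \ge\ \Bigl(\log\frac{m}{k+1}\Bigr)^{1+2^{-\Delta-3}}. \tag{3}$$

All logarithms are in base 2. Thus bounded depth and polynomial size force $k\ge m^{1-o(1)}$, while (1) has $k=m$.

The closest earlier results belong to algebraic complexity. In 2021, Limaye, Srinivasan and Tavenas proved that iterated matrix multiplication has no arithmetic circuits of bounded depth and polynomial size [13]. Sharper bounds are now known for homogeneous circuits of depth five [14]. In 2022, Andrews and Forbes obtained superpolynomial bounds for all nonzero polynomials in ideals of large minors [2]. In 2025, Bhattacharjee et al. showed that bounded-depth circuits are closed under taking factors and truncated power series roots [3].

These works treat explicit computation, or a single polynomial equation. A reformulation is a system of equations, possibly nonsmooth and singular, whose auxiliary unknowns may hold values that are themselves hard to compute. We take from [13] the hard polynomial and the induction on depth. The new step is to apply that induction in arbitrary graded modules and to control the auxiliary unknowns through Koszul homology. We know of no earlier bound of the form (3).

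Section 2 defines closed formulas and introduces the feasible set. Section 3 contains the rank estimates, and Sect. 4 turns them into a lower bound for implicit systems. Section 5 applies this bound to variational inequalities and discusses its hypotheses.

## 2 Closed formulas and exact reformulations

Call $\sigma:\mathbb R\to\mathbb R$ *admissible* if it is real analytic outside a closed discrete set of *exceptional points*. Its values at those points are arbitrary.

**Definition 2.1** A *formula* consists of finitely many gates $\sigma_j(\ell_j)$, where $\sigma_j$ is admissible and $\ell_j$ is an affine function of the inputs and the earlier gates, followed by finitely many outputs, which are affine functions of the inputs and the gates. Its *size* is the number of gates plus the number of outputs. Its *depth* is the largest number of gates in a chain in which each gate occurs in the argument of the next.

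Real constants, sums of any length and the reuse of intermediate values are free. Square roots, reciprocals, exponentials and signs are single gates, extended by zero where undefined. Products and maxima are obtained from

$$4ab=(a+b)^2-(a-b)^2,\qquad \max\{a,b\}=a+\max\{0,b-a\}.$$

A fixed expression written with these operations and with summations over variables and constraints has bounded depth and polynomial size as the dimensions grow. This is what we mean by a *closed formula*. For example, the complementarity penalty [6, (13)] has depth 3 and size $O(n)$.

**Definition 2.2** Fix $\mathcal F$. A *reformulation* with $k$ auxiliary variables, size $s$ and depth $\Delta$ is a sequence of formulas $\Phi_c$, $c=1,2,\dots$, each with $2n+k$ inputs, size at most $s$ and depth at most $\Delta$. It is *locally exact for $F$* if, for some $c$, the system

$$\Phi_c(x,F(x),z)=0,\qquad (x,z)\in\mathbb R^n\times\mathbb R^k,$$

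has a zero $(x^*,z^*)$ such that $x$ solves (VIP) for every zero $(x,z)$ in a neighborhood of $(x^*,z^*)$.

This is a weak requirement. The parameter and the neighborhood may depend on $F$, there may be spurious zeros elsewhere, and $z^*$ need not be isolated. The formulas may depend on $\mathcal F$ in any way, and need not be continuous. When LICQ holds everywhere, (2) is locally exact for every solvable problem [6, Propositions 3.2 and 3.4].

Let us now define the feasible set. For $m\ge2$, the variable is $x=(X,u,\xi,t)$, where

$$X=(X_{ij})_{1\le i<m,\ i<j<2m},\qquad u=(u_j)_{1\le j<2m},\qquad \xi=(\xi_j)_{m\le j<2m},\qquad t\in\mathbb R.$$

Hence $n\le 2m^2$. Using Euclidean norms, let $\mathcal F_m$ be given by

$$
\begin{aligned}
g_m(x)&\stackrel{\rm def}{=}\tfrac12\|X\|^2+\tfrac12\|u\|^2-t,\\
g_i(x)&\stackrel{\rm def}{=}g_m(x)+u_i-\sum_{j>i}X_{ij}u_j,\qquad i<m.
\end{aligned}
$$

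For an array $Z$ with the shape of $X$ and entries in $[0,1]$, define $F_Z$ by its components:

$$
(F_Z)_X=-2^mZ,\qquad
(F_Z)_{u_j}=\begin{cases}-1,&j<m,\\ \xi_j-1,&j\ge m,\end{cases}\qquad
(F_Z)_{\xi_j}=-u_j,\qquad (F_Z)_t=2^m. \tag{4}
$$

This map is affine with a skew-symmetric linear part, so it is monotone. Finally, define recursively

$$P_j(Z)\stackrel{\rm def}{=}1+\sum_{i<\min\{j,m\}}Z_{ij}P_i(Z),\qquad 1\le j<2m.$$

If $Z_{ij}$ is the weight of an arc from $i$ to $j$, then $P_j(Z)$ is the sum, over all paths ending at $j$, of the product of their arc weights. The path with no arcs contributes 1.

**Proposition 2.3** *The functions $g_i$ are convex, and their gradients are linearly independent at every point. For each $Z$, problem* (VIP) *with $\mathcal F=\mathcal F_m$ and $F=F_Z$ has the unique solution*

$$X=Z,\qquad u=0,\qquad \xi_j=P_j(Z),\qquad t=\tfrac12\|Z\|^2, \tag{5}$$

*and all its multipliers are positive.*

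*Proof* For $i<m$, the quadratic part of $g_i$ is $\frac12\sum_{j>i}(X_{ij}-u_j)^2$ plus a sum of squares. This gives convexity. With $\Lambda=\sum_{i\le m}\lambda_i$, the nonzero components of $Jg(x)'\lambda$ are

$$
X_{ij}:\ \Lambda X_{ij}-\lambda_iu_j,\qquad
u_j:\ \Lambda u_j+\mathbf 1_{j<m}\lambda_j-\sum_{i<\min\{j,m\}}X_{ij}\lambda_i,\qquad
t:\ -\Lambda. \tag{6}
$$

If they all vanish, then $\Lambda=0$, then successively $\lambda_1=\dots=\lambda_{m-1}=0$, and so $\lambda_m=0$.

Let $x^*$ be the point (5), where all the constraints are active. Put $\lambda_j^*=P_j(Z)$ for $j<m$ and $\lambda_m^*=2^m-\sum_{j<m}P_j(Z)$. As $1\le P_j(Z)\le2^{j-1}$, these numbers are positive. By (4) and (6), $(x^*,\lambda^*)$ is a KKT pair.

If $x$ is any solution, skew-symmetry gives

$$0\ge\langle F_Z(x),x-x^*\rangle=\langle F_Z(x^*),x-x^*\rangle=-\sum_i\lambda_i^*\langle\nabla g_i(x^*),x-x^*\rangle.$$

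Since $\langle\nabla g_i(x^*),x-x^*\rangle\le g_i(x)\le0$, both of these inequalities are equalities for every $i$. For $i=m$ this forces $X=Z$, $u=0$ and $t=\frac12\|Z\|^2$. By LICQ, $x$ satisfies (1), and the $u$-components of that system give $\xi_j=P_j(Z)$. □

Note that $g$ has a formula of depth 1 and size $O(m^2)$, that $Jg$ is affine, and that $JF_Z$ is a fixed matrix. Access to these quantities would therefore not enlarge the class of closed formulas.

## 3 Rank estimates

The weights and the polynomial below follow the construction of Limaye, Srinivasan and Tavenas [13].

Fix consecutive Fibonacci numbers $2\le p<q$, and let $d=p+q$ and $[d]=\{1,\dots,d\}$. Recall that $p$ and $q$ are coprime, that $q\le2p$, and that $q^2-pq-p^2=\pm1$.

Take weights $a_1,\dots,a_d$, of which $p$ are equal to $3dq$ and $q$ are equal to $-3dp$. Their sum is zero. Order them by choosing a positive weight next exactly when the current partial sum is nonpositive. Then

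$$|a_i|\le2d^2,\qquad |a_1+\dots+a_i|\le2d^2,\qquad i\in[d]. \tag{7}$$

For $\delta\in\mathbb Z^d$, write $a(\delta)=\sum_i a_i\delta_i$. We identify a set $S\subset[d]$ with its indicator vector.

**Lemma 3.1** *If $\emptyset\ne S\subsetneq[d]$, then $|a(S)|\ge3d$. If, moreover, $|S|\le d/6$, then $|a(S)|\ge 3d^2/(4|S|)$.*

*Proof* Let $S$ select $i$ positive and $j$ negative weights, so that $|a(S)|=3d|jp-iq|$. The first claim follows because $p$ and $q$ are coprime. For the second, use the identity

$$p^2(j^2-ij-i^2)-i^2(q^2-pq-p^2)=(jp-iq)\bigl(jp+i(q-p)\bigr).$$

The integer $j^2-ij-i^2$ is nonzero and $i\le d/6\le p/2$. So the left side has absolute value at least $3p^2/4$. The last factor lies in $(0,p|S|]$. Hence $|jp-iq|\ge3p/(4|S|)\ge d/(4|S|)$. □

Fix $R\ge1$. Let $A$ be the real polynomial ring in the variables $v^r_{i,\alpha}$, where $1\le r\le R$, $i\in[d]$, and $\alpha$ is a binary string of length $|a_i|$. Grade $A$ by $\mathbb Z^d$, giving $v^r_{i,\alpha}$ the degree $\{i\}$. Define

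$$\varphi_r\stackrel{\rm def}{=}\sum v^r_{1,\alpha_1}\cdots v^r_{d,\alpha_d}, \tag{8}$$

where the sum runs over the tuples for which the concatenation of the $\alpha_i$ with $a_i>0$ equals the concatenation of the $\alpha_i$ with $a_i<0$. Both concatenations are taken in increasing order of $i$. Each $\varphi_r$ has degree $[d]$.

By a *module* we mean a $\mathbb Z^d$-graded $A$-module of finite dimension over $\mathbb R$. For a module $N$ and a homogeneous $h\in A$ of degree $\delta$, put

$$\mu(N)\stackrel{\rm def}{=}\sum_{\nu\in\mathbb Z^d}2^{-a(\nu)}\dim N_\nu,\qquad
\rho_N(h)\stackrel{\rm def}{=}2^{a(\delta)/2}\,\frac{\mu(hN)}{\mu(N)},$$

with $\rho_N=0$ if $N=0$. This plays the role of the relative rank of [13].

The number $\rho_N(h)$ is a positive combination of ranks of matrices that depend linearly on $h$. So, on polynomials of a fixed degree, $\rho_N$ is subadditive, lower semicontinuous, and unchanged by nonzero scalar factors.

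The module $hN$ is both a submodule of $N$ and a quotient of $N$ shifted by $\delta$. Therefore

$$\mu(hN)\le\min\{1,2^{-a(\delta)}\}\,\mu(N). \tag{9}$$

Applying (9) to the module $\tilde hN$, for any homogeneous $\tilde h$, we get

$$\rho_N(h\tilde h)\le2^{-|a(\delta)|/2}\rho_N(\tilde h). \tag{10}$$

If $f$ is analytic near a point $v^0$, let $f_S\in A$ denote the component of degree $S$ in the Taylor series of $v\mapsto f(v^0+v)$. The next result adapts the induction of [13]. What matters for us is that it holds in every module.

**Proposition 3.2** *Let $f(v)$ be an output of a formula with at most $s\ge1$ gates and depth at most $D$, in which each $\sigma_j$ is analytic at the argument it receives when $v=v^0$. Let $T\ge6$ be an integer with $T^{2^{D+1}-1}\le d$. Then, for every module $N$,*

$$\rho_N(f_{[d]})\le(sd^d)^D\,2^{-3d^2T/8}.$$

*Proof* Put $\theta_j=T^{2^{j+1}-1}$, so that $\theta_j=T\theta_{j-1}^2$. We prove by induction on $j\le D$ that

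$$\rho_N(\ell_S)\le(sd^d)^j\,2^{-3d^2T/8}$$

whenever $|S|\ge\theta_j$ and $\ell$ is an affine function of the inputs and of gates of depth at most $j$. For $j=0$ we have $\ell_S=0$.

Let $j\ge1$. The inputs contribute nothing to $\ell_S$. For a gate $\sigma(\tilde\ell)$ occurring in $\ell$, the chain rule gives

$$\sigma(\tilde\ell)_S=\sum_\pi\sigma^{(|\pi|)}\bigl(\tilde\ell(v^0)\bigr)\prod_{B\in\pi}\tilde\ell_B,$$

where $\pi$ runs over the at most $d^d$ partitions of $S$ into nonempty sets. There are two cases.

1. Some $B\in\pi$ has $|B|\ge\theta_{j-1}$. By (10), the value of $\rho_N$ on the product is at most $\rho_N(\tilde\ell_B)$, to which the induction hypothesis applies.

2. All the parts have fewer than $\theta_{j-1}\le d/6$ elements. Then there are at least $T\theta_{j-1}$ parts, and each has $|a(B)|\ge3d^2/(4\theta_{j-1})$ by Lemma 3.1. By (10), the value of $\rho_N$ on the product is at most $2^{-3d^2T/8}$.

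Summing over the partitions and the gates completes the induction. □

To handle auxiliary unknowns we need a measure that behaves well modulo an ideal. Let $\mathbf h=(h_1,\dots,h_l)$ be a list of homogeneous polynomials, each with an assigned degree, even if it is zero. Its Koszul complex on a module $M$ is $M\otimes\bigwedge(e_1,\dots,e_l)$, where $e_i$ has the degree of $h_i$, with the degree-preserving differential

$$y\otimes e_{i_1}\wedge\dots\wedge e_{i_j}\ \mapsto\ \sum_{b=1}^j(-1)^{b-1}h_{i_b}y\otimes e_{i_1}\wedge\dots\wedge\widehat{e_{i_b}}\wedge\dots\wedge e_{i_j}.$$

Its total homology $H(\mathbf h;M)$ is again a module. We use two standard facts [4, Sect. 1.6].

- **(K1)** Up to isomorphism, $H(\mathbf h;M)$ does not change if the list is permuted, or if a combination of the other entries with coefficients in $A$, homogeneous of the right degree, is added to one entry.
- **(K2)** Let $N=H(\mathbf h;M)$ and let $h$ have degree $\delta$. There is an exact sequence $0\to N/hN\to H(\mathbf h,h;M)\to N'\to0$, where $N'$ is the kernel of $h$ on $N$ with its degrees raised by $\delta$.

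For $M\ne0$, define the fraction of the complex that survives in homology:

$$\kappa_M(\mathbf h)\stackrel{\rm def}{=}\frac{\mu(H(\mathbf h;M))}{\mu(M)\prod_i\bigl(1+2^{-a(\deg h_i)}\bigr)}.$$

It equals 1 for the empty list.

**Lemma 3.3** *Appending a polynomial $h$ to a list does not increase $\kappa_M$. Moreover:*

1. *If $h$ has degree $S$ with $\emptyset\ne S\subsetneq[d]$, then $\kappa_M(\mathbf h,h)\ge(1-2^{1-3d})\,\kappa_M(\mathbf h)$.*
2. *If $h$ has degree $[d]$, then $\kappa_M(\mathbf h,h)=(1-\rho_N(h))\,\kappa_M(\mathbf h)$, where $N=H(\mathbf h;M)$.*

*Proof* Put $N=H(\mathbf h;M)$ and $\omega=2^{-a(\deg h)}$. If $N=0$, both values of $\kappa_M$ vanish by (K2). Otherwise, we have $\mu(N/hN)=\mu(N)-\mu(hN)$ and $\mu(N')=\omega\mu(N)-\mu(hN)$. So (K2) gives

$$\kappa_M(\mathbf h,h)=\Bigl(1-\frac{2\mu(hN)}{(1+\omega)\mu(N)}\Bigr)\kappa_M(\mathbf h).$$

This proves monotonicity and, as $a([d])=0$, the second item. By (9), the subtracted term is at most $2\min\{1,\omega\}/(1+\omega)\le2^{1-|a(\deg h)|}$. The first item now follows from Lemma 3.1. □

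**Lemma 3.4** *There is a module $M\neq0$ such that $\kappa_M(\psi_1,\dots,\psi_R)\le(1-2^{-d})^R$ whenever the $\psi_r$ have degree $[d]$ and their coefficients are close enough to those of the $\varphi_r$.*

*Proof* For each $r$ and $i$, take a vector space $M^r_i$ with a basis formed by one vector $y$ and by vectors $y_\alpha$, one for each string of length $|a_i|$.

- If $a_i>0$, then $y$ has degree $0$, each $y_\alpha$ has degree $\{i\}$, and $v^r_{i,\alpha}y=y_\alpha$.
- If $a_i<0$, then each $y_\alpha$ has degree $0$, $y$ has degree $\{i\}$, and $v^r_{i,\alpha}y_\alpha=y$.

In both cases $v^r_{i,\alpha}$ annihilates the remaining basis vectors. Let $M^r=\bigotimes_iM^r_i$ and $M=\bigotimes_rM^r$, with tensor products over $\mathbb R$ and each variable acting on its own factor.

We have $\mu(M^r_i)=2$ if $a_i>0$, and $\mu(M^r_i)=2^{1+|a_i|}$ if $a_i<0$. Hence $\mu(M^r)=2^{d+3dpq}$. By (8), $\varphi_r$ maps the component of $M^r$ of degree $0$ bijectively onto that of degree $[d]$, and annihilates the others. These two components have dimension $2^{3dpq}$. So $\rho_{M^r}(\varphi_r)=2^{-d}$ and $\kappa_{M^r}(\varphi_r)=1-2^{-d}$.

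The Koszul complex of $(\varphi_1,\dots,\varphi_R)$ on $M$ is the tensor product of these $R$ complexes. By the Künneth formula, $\kappa_M(\varphi_1,\dots,\varphi_R)=(1-2^{-d})^R$.

A small change of the coefficients leaves the underlying graded space unchanged and cannot decrease the rank of the differential in any degree. It therefore cannot increase $\kappa_M$. □

Together, the two lemmas show that the $\varphi_r$ cannot all be made of small rank by imposing a few relations of lower degree.

**Theorem 3.5** *Let $\psi_1,\dots,\psi_R$ be as in Lemma 3.4. Let $\Gamma$ be a list of at most $2^{d+1}R$ polynomials whose degrees are nonempty proper subsets of $[d]$. Suppose that $L_1,\dots,L_R$ have degree $[d]$ and that each $\psi_r-L_r$ lies in the ideal generated by $\Gamma$. Then $\rho_N(L_r)\ge2^{-d-1}$ for some $r$ and some module $N$.*

*Proof* Suppose not. Using Lemma 3.4, monotonicity, (K1), and the two items of Lemma 3.3, in this order,

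$$
\begin{aligned}
(1-2^{-d})^R&\ge\kappa_M(\psi_1,\dots,\psi_R)\ge\kappa_M(\psi_1,\dots,\psi_R,\Gamma)\\
&=\kappa_M(\Gamma,L_1,\dots,L_R)\ge(1-2^{1-3d})^{2^{d+1}R}(1-2^{-d-1})^R.
\end{aligned}
$$

Taking $R$-th roots and using Bernoulli's inequality, we obtain $2^{-d}\le2^{2-2d}+2^{-d-1}$. This is false, since $d\ge5$. □

## 4 Lower bounds for implicit systems

We keep the notation of Sect. 3 and make the following assumption throughout this section.

**Assumption 4.1** *The set $U$ is a nonempty open box in the space of the variables $v$. The map $Y:U\to\mathbb R^R$ is polynomial, and $(Y_r)_{[d]}=\varphi_r$ at every base point. The $\Psi_c(v,w)$, $c=1,2,\dots$, are formulas of size at most $s$ and depth at most $\Delta$, where $w=(y,z)\in\mathbb R^R\times\mathbb R^R$. For each $v\in U$ there are an index $c$ and a zero $w^*$ of $\Psi_c(v,\cdot)$ such that all the zeros of $\Psi_c(v,\cdot)$ in a neighborhood of $w^*$ satisfy $y=Y(v)$.*

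These systems may be nonsmooth and singular at their zeros, so we first approximate them by regular analytic ones. The idea of perturbing an equation to remove a multiplicity appears, for one polynomial equation, in the work of Bürgisser [5].

We call a set or a map *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$, that is, globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact semialgebraic subsets of their domains, and it is closed under first-order definitions. We use the following facts [8, Sect. 4]:

- A definable set with empty interior is nowhere dense.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- A definable map on an open set is $C^d$ outside a relatively closed definable subset of smaller dimension.
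- If $E\ne\emptyset$ is definable, then $\dim(\overline E\setminus E)<\dim E$.

By the first fact and Baire's theorem, if countably many definable sets cover an open box, then one of them has interior points.

**Lemma 4.2** *Let $B$ be a nonempty open box and let $h:B\times(0,1)\to\mathbb R$ be definable. There are a nonempty open box $B'\subset B$ and $\varepsilon_0>0$ such that $h$ is $C^d$ on $B'\times(0,\varepsilon_0)$. If $h(\cdot,\varepsilon)\to0$ pointwise as $\varepsilon\downarrow0$, then $B'$ can be chosen so that all the derivatives of $h(\cdot,\varepsilon)$ of order at most $d$ tend to zero pointwise on $B'$.*

*Proof* The function $h$ is $C^d$ outside a relatively closed definable set $E$ with $\dim E\le\dim B$. The set $\overline E\cap(B\times\{0\})$ lies in $\overline E\setminus E$, so it is not all of $B\times\{0\}$. This proves the first claim.

For the second, fix a coordinate $i$ of $B'$. As one-sided limits exist, $B'$ is covered by the set where $\partial_ih(\cdot,\varepsilon)\to0$ and the sets

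$$\{b\mid \pm\partial_ih(b,\varepsilon)\ge1/j\ \text{ for all }\varepsilon\in(0,\varepsilon_0/j)\},\qquad j=1,2,\dots.$$

All these sets are definable. Those displayed have empty interior, by the mean value theorem and the pointwise convergence of $h$. Hence $\partial_ih(\cdot,\varepsilon)\to0$ on a smaller box. Repeat this argument for each of the finitely many derivatives. □

**Proposition 4.3** *There are an open set $O$, a function $f(v,w)$ on $O$, and points $v^0\in U$ and $b\in\mathbb R^{2R}$ with the following properties.*

1. *The function $f$ is the output of a formula with at most $s$ gates and depth at most $\Delta+1$, whose gates are analytic at all the arguments they receive on $O$.*
2. *For all small $\varepsilon>0$ there is an analytic map $w^\varepsilon=(y^\varepsilon,z^\varepsilon)$, defined near $v^0$ and with graph in $O$, such that*
$$\nabla_wf(v,w^\varepsilon(v))+2\varepsilon(w^\varepsilon(v)-b)=0 \tag{11}$$
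*and the matrix $\nabla^2_{ww}f(v^0,w^\varepsilon(v^0))+2\varepsilon I$ is nonsingular.*
3. *At the base point $v^0$, we have $(y^\varepsilon_r)_{[d]}\to\varphi_r$ as $\varepsilon\downarrow0$.*

*Proof* A *pattern* $\tau$ consists of an index $c$ and, for each gate $\sigma_j(\ell_j)$ of $\Psi_c$, either an exceptional point $\beta_j$ of $\sigma_j$ or a connected component $I_j$ of the complement of its exceptional set. There are countably many patterns.

Given $\tau$, replace each gate of the first kind by the constant $\sigma_j(\beta_j)$. Let $O_\tau$ be the open set of inputs for which, in the modified formula, each remaining gate has its argument in $I_j$. Let $f_\tau$ be the sum of the squares of the outputs and of the differences $\ell_j-\beta_j$, all computed in the modified formula. Then $f_\tau\ge0$, and the first item holds for $f_\tau$ and $O_\tau$.

At a zero of $f_\tau$ in $O_\tau$, the original and the modified computations agree, gate by gate. So that point is a zero of $\Psi_c$. Conversely, each zero of $\Psi_c$ is a zero of $f_\tau$ in $O_\tau$ for the pattern that it determines.

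By Assumption 4.1, for each $v\in U$ we can now choose a pattern $\tau$, a closed rational box $Q\subset U$ containing $v$, a rational point $\bar w$ and a rational $\varrho>0$ such that $Q\times\overline B(\bar w,4\varrho)\subset O_\tau$ and

$$
\begin{gathered}
f_\tau(v,\cdot)\text{ has a zero in }B(\bar w,\varrho),\\
\text{and all its zeros in }\overline B(\bar w,4\varrho)\text{ satisfy }y=Y(v).
\end{gathered} \tag{12}
$$

For each of these countably many choices, the set of $v\in Q$ satisfying (12) is definable. So a single choice works for all $v$ in some open box $U'$. Fix it, and write $f=f_\tau$ and $O=O_\tau$.

For $v\in U'$, $b\in B(\bar w,\varrho)$ and $\varepsilon\in(0,1)$, select definably a solution $w(v,b,\varepsilon)$ of

$$\min\bigl\{f(v,w)+\varepsilon\|w-b\|^2\mid w\in\overline B(\bar w,4\varrho)\bigr\}.$$

By (12), the optimal value is less than $4\varepsilon\varrho^2$. Hence the solution lies in $B(\bar w,3\varrho)$ and satisfies the stationarity condition (11). Moreover, its accumulation points as $\varepsilon\downarrow0$ are zeros of $f(v,\cdot)$. So $y(v,b,\varepsilon)\to Y(v)$.

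Apply Lemma 4.2, in the variables $(v,b)$, to the components of $w$ and of $y-Y$. We obtain a box on which $w(\cdot,\cdot,\varepsilon)$ is $C^d$ for small $\varepsilon$, and on which the derivatives of $y-Y$ of order at most $d$ tend to zero. Take $(v^0,b)$ in this box and put $w^\varepsilon=w(\cdot,b,\varepsilon)$. The third item follows.

Finally, differentiating the stationarity condition with respect to $b$ gives

$$(\nabla^2_{ww}f+2\varepsilon I)\,\partial_bw=2\varepsilon I.$$

So the first factor is nonsingular, and $w^\varepsilon$ is analytic near $v^0$ by the implicit function theorem. □

We can now combine this approximation with the rank estimates.

**Theorem 4.4** *Under Assumption 4.1, if $T\ge6$ is an integer with $T^{2^{\Delta+2}-1}\le d$, then*

$$(\Delta+1)(\log s+d\log d)\ge\tfrac38d^2T-d-2. \tag{13}$$

*Proof* Use Proposition 4.3, with $\varepsilon$ so small that Lemma 3.4 applies to $\psi_r=(y_r^\varepsilon)_{[d]}$. Write $w=w^\varepsilon$ and $w^0=w(v^0)$, and let $K$ be the nonsingular matrix in the second item. Let $\Gamma$ be the list of all the polynomials

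$$(w_l)_S,\qquad 1\le l\le2R,\quad\emptyset\ne S\subsetneq[d].$$

It has fewer than $2^{d+1}R$ entries.

Expanding (11) around $w^0$, we get

$$0=\nabla_wf(v,w^0)+2\varepsilon(w^0-b)+K(w(v)-w^0)+\sum_l\bigl(w_l(v)-w_l^0\bigr)E_l(v),$$

where the $E_l$ are analytic and vanish at $v^0$. In each term of the sum, neither factor has a constant term. So the component of degree $[d]$ of that term lies in the ideal generated by $\Gamma$. Modulo this ideal,

$$w_{[d]}\equiv-K^{-1}\bigl(\nabla_wf(\cdot,w^0)\bigr)_{[d]}.$$

In particular, for each $r$ there is a vector $\nu_r\in\mathbb R^{2R}$ such that $\psi_r\equiv L_r$, where

$$L_r\stackrel{\rm def}{=}\lim_{\eta\to0}\frac{f(\cdot,w^0+\eta\nu_r)_{[d]}-f(\cdot,w^0)_{[d]}}{\eta}.$$

Proposition 3.2, with $D=\Delta+1$, applies to both terms of the numerator. By subadditivity and lower semicontinuity,

$$\rho_N(L_r)\le2\,(sd^d)^{\Delta+1}2^{-3d^2T/8}$$

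for every $r$ and every module $N$. By Theorem 3.5, the right side is at least $2^{-d-1}$. This is (13). □

## 5 Lower bounds for variational inequalities

It remains to place $R$ copies of the polynomial (8) inside the solution (5).

**Theorem 5.1** *For every $\Delta\ge1$ there is a constant $C_\Delta$ with the following property. Suppose that a reformulation over $\mathcal F_m$, with $k$ auxiliary variables, size $s$ and depth $\Delta$, is locally exact for every map $F_Z$ in* (4). *If $m\ge C_\Delta(k+1)$, then*

$$\log s\ge\Bigl(\log\frac m{k+1}\Bigr)^{1+2^{-\Delta-3}}.$$

*Proof* Put $R=k+1$ and $L=\log(m/R)$. We may take $L$ as large as needed in terms of $\Delta$. Let $d$ be the largest Fibonacci number with $3d^2\le L$. Then $d\ge\sqrt{L/12}$.

As in [13], we write $\varphi_r$ as a sum over paths in a graph with layers $0,\dots,d$. The vertices of layer $i$ are the binary strings of length $|a_1+\dots+a_i|$. Such a string records the part of the longer concatenation in (8) that is still unmatched after $\alpha_1,\dots,\alpha_i$ have been read.

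From a vertex of layer $i-1$, reading a string $\alpha$ either produces a mismatch or leads to one vertex of layer $i$. Give each arc the weight $\sum_\alpha v^r_{i,\alpha}$, summed over the strings that produce that transition. Layers $0$ and $d$ have one vertex each, and the total weight of the paths between them is $\varphi_r$.

Take the disjoint union of these $R$ graphs. By (7), the number of vertices outside the last layers is at most

$$Rd\,2^{2d^2}<R\,2^{3d^2}\le m.$$

Label them by distinct indices below $m$, increasing along arcs. Label the last vertex of the $r$-th graph by $m+r-1$. The arc weights, completed with zeros, form an array $Z(v)$ that is linear in $v$. Each entry is a sum of at most $2^{2d^2}\le m$ variables. So the entries lie in $[0,1]$ on the box $U$ where all the variables belong to $(0,1/m)$.

Let $Y_r(v)=P_{m+r-1}(Z(v))$. This polynomial is $\varphi_r$ plus the weights of paths with fewer than $d$ arcs. Hence $(Y_r)_{[d]}=\varphi_r$ at every base point. For $j\ge m+R$ we have $P_j(Z(v))=1$.

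For $y\in\mathbb R^R$, $t\in\mathbb R$ and $z\in\mathbb R^k$, define

$$
\begin{aligned}
x(v,y,t)&\stackrel{\rm def}{=}\bigl(Z(v),\,0,\,(y_1,\dots,y_R,1,\dots,1),\,t\bigr),\\
\Psi_c(v,y,t,z)&\stackrel{\rm def}{=}\Phi_c\bigl(x(v,y,t),\,F_{Z(v)}(x(v,y,t)),\,z\bigr).
\end{aligned}
$$

The substitution is affine, so it increases neither size nor depth. By Proposition 2.3, the only solution for $F_{Z(v)}$ is $x(v,Y(v),\frac12\|Z(v)\|^2)$. Local exactness therefore gives Assumption 4.1, with $(t,z)\in\mathbb R^R$ as the second group of unknowns.

Apply Theorem 4.4 with $T=\lfloor d^{1/(2^{\Delta+2}-1)}\rfloor$, which is at least 6 for large $L$. It gives

$$\log s\ge c_\Delta L^{1+1/(2^{\Delta+3}-2)}$$

for some $c_\Delta>0$ and all large $L$. This exponent exceeds $1+2^{-\Delta-3}$, so the result follows when $C_\Delta$ is large enough. □

**Corollary 5.2** *For each $m$, consider a reformulation over $\mathcal F_m$ that is locally exact for every monotone affine map for which* (VIP) *has a unique solution. Suppose that the depths are bounded independently of $m$.*

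1. *If the sizes are polynomial in $m$, then $k\ge m^{1-o(1)}$.*
2. *If $k\le m^{1-\delta}$ for a fixed $\delta>0$, then the sizes grow faster than every polynomial in $m$.*

*In particular, the penalty* (2) *has no closed formula over the sets $\mathcal F_m$.*

*Proof* Let $\Delta$ bound the depths and put $\gamma=2^{-\Delta-3}$. If $\log s=O(\log m)$, Theorem 5.1 gives

$$\log\frac m{k+1}=O\bigl((\log m)^{1/(1+\gamma)}\bigr)=o(\log m).$$

If $k\le m^{1-\delta}$, it gives $\log s=\Omega((\log m)^{1+\gamma})$. The penalty (2) is locally exact with $k=0$, so the second item applies to any formulas of bounded depth that compute it. □

The curvature of $\mathcal F_m$ only serves to keep the feasible set fixed. If the constraints are part of the input, linear ones suffice.

**Corollary 5.3** *Consider the variational inequalities in the variables $(u,\xi)$ whose map is formed by the $u$- and $\xi$-components of* (4), *with the $m-1$ linearly independent constraints*

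$$u_i-\sum_{j>i}Z_{ij}u_j\le0,\qquad i<m.$$

*The bound of Theorem 5.1 holds for any sequence of formulas $\Phi_c(u,\xi,Z,z)$, with $z\in\mathbb R^k$, size at most $s$ and depth at most $\Delta$, that is locally exact for each $Z$ with entries in $[0,1]$.*

*Proof* The KKT conditions give $\lambda_j=P_j(Z)>0$ for $j<m$, and $\xi_j=P_j(Z)$ and $u_j=0$ for $j\ge m$. All the constraints are thus active, and back substitution gives $u=0$. So the solution is unique, and the proof of Theorem 5.1 applies, with $t$ as an unused unknown. □

We close with three remarks. First, none of the three resources in Corollary 5.2 can be left unrestricted.

- With $k=m$, the system (1) has depth 2 and polynomial size. So the exponent in $m^{1-o(1)}$ is optimal.
- With unbounded depth, (2) has $k=0$ and polynomial size, by Gaussian elimination.
- With unbounded size, one can have $k=0$ and bounded depth. Indeed, by (6), the $t$- and $u$-components of the first equation in (1) express $\lambda$ as a polynomial in $x$ and $F(x)$, which can be substituted in (1). Every polynomial is a linear combination of powers of affine functions, and so has depth 1.

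Second, piecewise analyticity cannot be replaced by continuity. Kolmogorov's theorem [12] represents every continuous function on a cube in $\mathbb R^{2n}$ with depth 2 and $O(n^2)$ continuous gates. Applied on $[-c,c]^{2n}$ to $(x,y)\mapsto\|x-\Pi_{\mathcal F}(x-y)\|$, where $\Pi_{\mathcal F}$ is the Euclidean projection, it gives a locally exact equation with $k=0$.

Finally, our bounds are asymptotic, and the constant $C_\Delta$ is very large. They concern exact systems of equations, and do not cover approximate residuals or characterizations of solutions as minimizers of nonsmooth functions. We do not know whether $m^{1-o(1)}$ can be improved to a constant multiple of $m$.
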